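# On the Universality of Gradient Descent among First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether gradient descent is weaker than first-order methods that keep their past iterates, such as approximate message passing (AMP). For least squares with a Gaussian design in the proportional regime, we prove that it is not. By scheduling three coefficients of a separable penalty, gradient descent approximates the output of any first-order method for this loss, in a number of steps independent of the dimension. So does gradient descent on a single fixed objective with a permutation invariant penalty. In particular, gradient descent attains the error of Bayes-optimal AMP for every prior, noise level and sampling ratio. We give analogous results for spiked Wigner and generalized linear models. We also show that nonconvexity and an assumption on the design are both necessary.

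## 1. Introduction

Gradient descent is the standard tool for fitting high-dimensional statistical models. It keeps one vector of parameters and moves it downhill. The first-order algorithms with the best known guarantees work differently. Approximate message passing [4, 12] adds to each step a multiple of the previous residual, the Onsager correction, and its analysis depends on this memory. Celentano, Montanari and Wu [11] proved that, for Gaussian designs and any fixed number of iterations, no first-order method has smaller error than AMP with Bayesian denoisers (Bayes-AMP).

Can gradient descent attain this bound, if we are free to design the penalty? Several results suggest that it cannot. Least squares with a convex penalty is strictly worse than Bayes-AMP for many priors [10]. In a spiked matrix-tensor model, statistical physics predicts that Langevin dynamics fails in a region where AMP succeeds [23]. Networks obtained by unrolling the proximal gradient method (ISTA) improve markedly when the Onsager term is added [8]. To our knowledge, it has remained open whether memory is needed for the optimal error, and more generally whether some first-order method computes an estimator that gradient descent cannot.

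We treat this as a question about width. A method that stores $k$ vectors is a deep network with $k$ channels, and gradient descent is a residual network with one. Li, Lin and Shen [19] proved that one channel suffices for universal approximation by residual convolutional networks. They pass to continuous time and use increasing coordinatewise maps to squeeze chosen values together. A short run of the coupled dynamics then has a decisive effect on those values and almost none on the rest. In our setting the coordinatewise maps come from the penalty, and the data matrix replaces the convolution.

Three obstacles separate the two problems. The matrix is random and cannot be chosen. The number of steps must not grow with the dimension, so we cannot rearrange coordinates a pair at a time as in [19]. Finally, the flow of the loss cannot be run backwards. We overcome the first two by squeezing the whole iterate at once, and the third by using the off-diagonal blocks of the Gram matrix to reverse the sign of the iterate.

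Our results are as follows. First, gradient descent and ISTA with a scheduled, smoothed elastic net penalty approximate every first-order method for the least squares loss. Second, the schedule can be removed: a fixed penalty depending on three empirical averages of the iterate has the same power. Both results hold for all sufficiently small step sizes. Third, convex penalties do not suffice, however they are scheduled, and the statement fails for the identity design.

## 2. Formulation and main results

We let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$, and write w.h.p. for "with probability tending to one". For a vector $x$, let $\langle x\rangle$ be the average of its coordinates, $\|x\|=\langle x^2\rangle^{1/2}$, and $\|x\|_2$ the Euclidean norm. Scalar functions and products act coordinatewise.

In the *linear model* we observe $A\in\mathbb R^{m\times n}$ and $y=A\theta+w$. All entries of $A,\theta,w$ are independent, with $A_{ij}\sim N(0,1/m)$, $\theta_j\sim\pi$ and $w_i\sim N(0,\sigma^2)$. Here $\sigma\ge0$, and $\pi$ has finite, nonzero variance. The loss is $L(x)=\frac12\|y-Ax\|_2^2$, so
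$$-\nabla L(x)=b-Qx,\qquad Q=A^\top A,\quad b=A^\top y .$$

A *state* is a sequence, indexed by $n$, of random vectors $x\in\mathbb R^n$ for which
$$\|x\|_*=\inf\{c:\ \|x\|\le c\text{ w.h.p.}\}$$
is finite. Limits and closures of states refer to this seminorm. Unless stated otherwise, functions, coefficients, step sizes and numbers of steps are deterministic and independent of $n$.

**Definition 2.1 (First-order state).** $\mathbf{FO}$ is the smallest set of states that contains $\mathbf 1$ and $b$, and is closed under $f\mapsto Qf$ and under $(f_1,\dots,f_k)\mapsto\psi(f_1,\dots,f_k)$ for every Lipschitz $\psi:\mathbb R^k\to\mathbb R$. Its closure is $\mathbb S$.

These are the outputs of algorithms that evaluate $\nabla L$ finitely many times, remember everything, and combine stored vectors coordinatewise.

Put $\phi(s)=(s,\ s^2/2,\ \log\cosh s)$. For $p=(c,a,\lambda)\in\mathbb R^3$, define
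$$\rho_p(s)=p\cdot\phi(s),\qquad V_p(x)=b-Qx-\rho_p'(x)=b-Qx-c\mathbf 1-ax-\lambda\tanh x .$$
A *schedule* is a function $p:[0,T]\to\mathbb R^2\times[0,\infty)$ that is constant on each of finitely many intervals. Scheduled gradient descent and scheduled ISTA are
$$x^{k+1}=x^k+\gamma V_{p(k\gamma)}(x^k),\tag{2.1}$$
$$x^{k+1}=\operatorname{prox}_{\gamma\rho_{p(k\gamma)}}\big(x^k+\gamma(b-Qx^k)\big).\tag{2.2}$$
Next, let $M(x)=\langle\phi(x)\rangle\in\mathbb R^3$, and let $F:\mathbb R^3\to\mathbb R$ have compact support and a Lipschitz gradient. Gradient descent on the fixed objective $L(x)+nF(M(x))$ is
$$x^{k+1}=x^k+\gamma V_{\nabla F(M(x^k))}(x^k).\tag{2.3}$$
In each case the output is $\hat x=x^{\lfloor T/\gamma\rfloor}$.

**Definition 2.2 (First-order universality).** One of these algorithms is *first-order universal* if, for every $f\in\mathbf{FO}$ and $\varepsilon>0$, there is a schedule (or a pair $F,T$) such that $\|\hat x-f\|_*\le\varepsilon$ for all sufficiently small $\gamma>0$.

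Let $\operatorname{mmse}(\tau)$ be the least mean square error for estimating $\Theta\sim\pi$ from $\Theta+\tau Z$, with $Z$ an independent standard Gaussian. The Bayes-AMP error is
$$E_{\rm AMP}=\lim_{t\to\infty}\operatorname{mmse}(\tau_t),\qquad \tau_0^2=\sigma^2+\frac{\mathbb E\Theta^2}{\delta},\qquad \tau_{t+1}^2=\sigma^2+\frac{\operatorname{mmse}(\tau_t)}{\delta}.$$
By [11, Theorem 1], every first-order state $f$ has $\|f-\theta\|_*^2\ge E_{\rm AMP}$.

**Theorem 2.1 (Universality of gradient descent).** *In the linear model:*

1. *Algorithms (2.1) and (2.2), started at $0$, are first-order universal.*
2. *Algorithm (2.3), started at a standard Gaussian vector independent of the data, is first-order universal.*
3. *Nonconvexity is necessary. Let $\pi$ be uniform on $\{\pm1\}$ and $\sigma=1/2$. There are $c_0,\delta_0>0$ such that, if $\delta\ge\delta_0$, every schedule with $a\ge0$ gives $\|\hat x-\theta\|_*^2\ge E_{\rm AMP}+c_0$ for all sufficiently small $\gamma$.*
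4. *An assumption on the design is necessary. Part 1 fails if $A$ is replaced by the identity matrix.*

**Corollary 2.1.** *For all $\pi,\sigma,\delta$ and $\varepsilon>0$, each of the three algorithms can be chosen so that $\|\hat x-\theta\|^2\le E_{\rm AMP}+\varepsilon$ w.h.p.*

The schedule and the function $F$ do not depend on the data. There is no assumption of log-concavity, or of uniqueness of the fixed point of the recursion for $\tau_t$. Since the outputs of (2.1) and (2.2) are themselves first-order states, their closure is exactly $\mathbb S$.

### 2.1. Comparison with previous work

Earlier results connecting optimization to the Bayes-AMP error fall into three groups.

- *Designed objectives.* Advani and Ganguli [1] derive optimal convex objectives under log-concavity. Celentano and Montanari [10] prove a general barrier for convex permutation invariant penalties. Aubin et al. [3] design a nonconvex objective whose associated AMP iteration coincides with Bayes-AMP, so the algorithm is still AMP. Asymptotics and landscapes of nonconvex estimators are studied in [20, 26].
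- *Algorithms with additional variables.* Celentano et al. [9] prove local convergence of natural gradient descent on the TAP free energy, which has two variables per coordinate, from an AMP initialization. The unrolled networks of Karan et al. [18] retain the Onsager term.
- *Learned ISTA.* Kamilov and Mansour [17] learn the nonlinearity of ISTA and evaluate it numerically.

It is known that every first-order method reduces to an AMP algorithm [11, 21]. Theorem 2.1 is a reduction in the other direction, to the simplest member of the class. It applies to every first-order state, whether or not that state is a good estimator or a critical point of a natural objective.

Besides the squeezing idea of [19], we borrow two devices. Conjugating a short flow by a large transformation is standard in control theory [2, 16]. Adding a value to an occupied register and later removing it goes back to Ben-Or and Cleve [5].

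### 2.2. Universality for other observation models

In the *spiked Wigner model*, $Y=W+\frac{\chi}{n}\theta\theta^\top$, where $\chi\ge0$ and $W$ is an independent GOE matrix with off-diagonal variance $1/n$. The loss is $L(x)=-\frac12x^\top Yx$. The definitions above apply with $Q=-Y$ and $b=0$.

In the *generalized linear model*, $y=\varphi(A\theta,w)$. Here $\varphi$ is measurable with at most linear growth, and the $w_i$ are i.i.d. and square integrable. Now $\mathbf{FO}$ is generated from $\mathbf 1$ by Lipschitz coordinatewise maps and by
$$(f_1,\dots,f_k)\mapsto A^\top\psi(Af_1,\dots,Af_k,y),\qquad \psi\text{ Lipschitz}.$$
This is the full class of regression algorithms in [11], without side information. We use the convex loss
$$L_\kappa(x)=\sum_i\log\cosh\big((Ax)_i-\kappa_1y_i-\kappa_2\big).$$
We add $\kappa\in\mathbb R^2$ to the schedule and replace $b-Qx$ by $-\nabla L_\kappa(x)$.

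**Theorem 2.2.** *Parts 1 and 2 of Theorem 2.1 hold in the spiked Wigner model. Part 1 holds in the generalized linear model.*

**Remark 2.1.** The case $\chi=0$ is the Sherrington–Kirkpatrick model. Under a no-overlap-gap assumption, El Alaoui, Montanari and Sellke [13] obtain a point of $[-1,1]^n$ with nearly optimal energy by clipping an AMP iterate, and then round it. Their iteration starts from a constant vector and has continuous nonlinearities of linear growth, so the point lies in $\mathbb S$ by (2.4) below. The normalized energy is Lipschitz on the cube. Under the same assumption, gradient descent on a fixed objective, followed by clipping, therefore also reaches nearly optimal energy.

### 2.3. The dynamical systems approach

Fix $\Lambda$ such that $\|Q\|_{\rm op},\|b\|\le\Lambda$ w.h.p. In the generalized linear model, bound $\|A\|_{\rm op}$ and $\|y\|$ instead. Lipschitz constants and $O(\cdot)$ terms refer to $\|\cdot\|$ on this event, and are independent of $n$. The time-$t$ flow of a field $V$ is written $e^{tV}$.

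**Proposition 2.1.** *The outputs of (2.1) and (2.2) are within $O(\gamma)$ of the solution of $\dot x=V_{p(t)}(x)$ at time $T$. The same holds for (2.3) and $\dot x=V_{\nabla F(M(x))}(x)$.*

*Proof.* The error bound for Euler's method depends only on $T$, the number of switches, the Lipschitz constants of the fields, and the norms of $x^0$ and $V(0)$. Each $V_p$ is Lipschitz. The map $x\mapsto\rho'_{\nabla F(M(x))}(x)$ is Lipschitz because it is so on bounded sets and vanishes for large $\|x\|$. For (2.2) and small $\gamma$, the proximal map is $(\mathrm{id}+\gamma\rho_p')^{-1}$, which sends $s$ to $s-\gamma\rho_p'(s)+O(\gamma^2)(1+|s|)$. ∎

We also need a form of state evolution. Let $\mathbb S^+$ be defined like $\mathbb S$, with the Gaussian initial vector as an additional generator.

**Lemma 2.1.** *In all three models, the empirical distribution of the coordinates of any $f=(f_1,\dots,f_k)\in(\mathbb S^+)^k$ converges in probability, in the Wasserstein distance $W_2$, to a deterministic law $\mu$. In the regression models the same holds for $(Af_1,\dots,Af_k,y)$.*

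This is essentially known [4, 11], and we include a proof in Section 3.4. It implies that
$$\|\psi(f)\|_*=\|\psi\|_{L^2(\mu)}\tag{2.4}$$
whenever $\psi$ is $\mu$-almost everywhere continuous with at most linear growth. We call such $\psi$ *tame*. Lipschitz functions are dense in $L^2(\mu)$, so tame maps preserve $\mathbb S$.

**Definition 2.3 (Reachability).** Write $x\leadsto x'$ if, for every $\varepsilon>0$, the flow of some schedule takes $x$ to within $\varepsilon$ of $x'$ in $\|\cdot\|_*$.

**Theorem 2.3.**

1. *In all three models, $0\leadsto f$ for every $f\in\mathbb S$.*
2. *In the linear and spiked Wigner models, let $f\in\mathbb S$ and $\varepsilon>0$. There are $F$ and $T$ such that the gradient flow of $L+nF(M)$, from the Gaussian initial vector, is within $\varepsilon$ of $f$ at time $T$.*

Together with Proposition 2.1, this proves parts 1 and 2 of Theorem 2.1, and Theorem 2.2.

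*Proof of Corollary 2.1.* Starting from $v^0=g^{-1}=0$ and $\beta_0=0$, AMP can be written as
$$g^t=b-Qv^t+\beta_tg^{t-1},\qquad v^{t+1}=\eta_t(v^t+g^t),\qquad \beta_{t+1}=\delta^{-1}\langle\eta_t'(v^t+g^t)\rangle .$$
Take $\eta_t\in C_c^\infty(\mathbb R)$. By Lemma 2.1 and induction, each $\beta_t$ converges in probability to a constant and $v^t\in\mathbb S$.

By [4, Theorem 1], $\|v^{t+1}-\theta\|^2$ converges to $e_t=\mathbb E(\eta_t(\Theta+\tilde\tau_tZ)-\Theta)^2$, where $\tilde\tau_0=\tau_0$ and $\tilde\tau_{t+1}^2=\sigma^2+e_t/\delta$. Choose the $\eta_t$ successively close to the posterior means in $L^2$. Since $\operatorname{mmse}$ is continuous on $(0,\infty)$, we obtain $e_t<E_{\rm AMP}+\varepsilon$ for some $t$. Now approximate $v^{t+1}$ using Theorem 2.1. ∎

## 3. Sufficiency Results

This section proves Theorem 2.3. We begin with the elementary properties of reachability.

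**Proposition 3.1.**

1. *The relation $\leadsto$ is transitive, and the set of states reachable from a given state is closed.*
2. *If $x\in\mathbb S$ and $x\leadsto x'$, then $x'\in\mathbb S$.*
3. *(Coordinate zooming.) If $u:\mathbb R\to\mathbb R$ is the time-$t$ flow of $\dot s=-\rho_p'(s)$, with $\lambda\ge0$, then $x\leadsto u(x)$. In particular, $x\leadsto\alpha x$ for $\alpha\ge0$, and $x\leadsto x+c\mathbf 1$ for $c\in\mathbb R$.*

*Proof.* Closedness is immediate. For transitivity, choose the second schedule first. Its flow is Lipschitz, so we may then choose the first schedule accurately enough. Euler steps are Lipschitz and preserve $\mathbf{FO}$, which gives part 2.

For part 3, use the coefficients $Kp$ for time $t/K$. After rescaling time, the equation is $\dot x=-\rho_p'(x)-\nabla L(x)/K$. By Gronwall's inequality the endpoint is $u(x)+O(1/K)$. The case $\alpha=0$ follows by closedness. ∎

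**Definition 3.1 (Free direction).** A state $f\in\mathbb S$ is *free* if $x\leadsto x+cf$ for all $x\in\mathbb S$ and $c\in\mathbb R$.

By Proposition 3.1, the free directions form a closed linear subspace $\mathcal F\subseteq\mathbb S$ containing $\mathbf 1$. They take the place of memory. A free direction is never stored, but it can be added to the iterate and removed again whenever it is needed.

**Proposition 3.2 (Basic framework).** *In the linear and spiked Wigner models:*

1. *If $f\in\mathcal F$, then $Qf\in\mathcal F$.*
2. *If $f_1,\dots,f_k\in\mathcal F$ and $\psi$ is tame, then $\psi(f_1,\dots,f_k)\in\mathcal F$.*
3. *$x\leadsto x+cb$ for all $x\in\mathbb S$ and $c\ge0$.*

**Proposition 3.3 (Sign reversal).** *In the linear model, $x\leadsto-x$ for every $x\in\mathbb S$.*

These propositions imply the first part of Theorem 2.3 in the two quadratic models. In the linear model,
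$$x\leadsto-x\leadsto-x+cb\leadsto x-cb\qquad(c\ge0),$$
so $b\in\mathcal F$. In the Wigner model $b=0$. In both cases $\mathcal F$ contains $\mathbf{FO}$, hence equals $\mathbb S$, and $0\leadsto f$ for all $f\in\mathbb S$.

### 3.1. Proof of Proposition 3.2

Gradient descent evaluates its field only at the current iterate. The next lemma lets it evaluate the field at any free direction instead, without losing the iterate.

**Lemma 3.1 (Squeezing).** *If $f\in\mathcal F$, $x\in\mathbb S$, $c\ge0$ and $\lambda\ge0$, then $x\leadsto x+cV_p(f)$.*

*Proof.* For $\varepsilon>0$, put $z=e^{c\varepsilon V_p}(f+\varepsilon x)$. Then
$$x\leadsto\varepsilon x\leadsto f+\varepsilon x\leadsto z\leadsto z-f\leadsto(z-f)/\varepsilon .$$
The second and fourth moves use $f\in\mathcal F$, and they start from states of $\mathbb S$ by Proposition 3.1(2). Since $V_p$ is Lipschitz,
$$z=f+\varepsilon x+c\varepsilon V_p(f)+O(\varepsilon^2).$$
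Let $\varepsilon\to0$. ∎

*Proof of Proposition 3.2.* Part 3 is Lemma 3.1 with $f=0$ and $p=0$.

For part 1, apply the lemma with $p=0$, the direction $\pm Kf$ and the coefficient $c/K$. This gives $x\leadsto x\mp cQf+cb/K$. Let $K\to\infty$.

For part 2, use $p=(0,0,K)$, the direction $\pm f$ and the coefficient $c/K$. In the limit, $x\leadsto x\mp c\tanh f$. Thus $\tanh f\in\mathcal F$ for every $f\in\mathcal F$, and in particular $\tanh(\alpha_0\mathbf 1+\sum_j\alpha_jf_j)\in\mathcal F$. By Hornik's theorem [15, Theorem 1], the functions $z\mapsto\tanh(\alpha_0+\alpha\cdot z)$ span a dense subspace of $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^k$. Equation (2.4) and the closedness of $\mathcal F$ finish the proof. ∎

*Proof of Theorem 2.3(1) for the generalized linear model.* Lemma 3.1 and the proof of Proposition 3.2(2) apply unchanged. With $p=0$, the lemma gives
$$x\leadsto x-cA^\top\tanh(Af-\kappa_1y-\kappa_2\mathbf 1)\qquad(c\ge0,\ f\in\mathcal F).$$
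Negating $(f,\kappa_1,\kappa_2)$ gives the opposite sign, so these directions are free. Apply Hornik's theorem to the limit law of $(Af_1,\dots,Af_k,y)$. Since $A^\top$ is bounded, $A^\top\psi(Af_1,\dots,Af_k,y)$ is free whenever the $f_j$ are free and $\psi$ is Lipschitz. Hence $\mathcal F=\mathbb S$. ∎

### 3.2. Proof of Proposition 3.3

We divide the coordinates into many blocks and reserve two of them as workspace. Each remaining block is sent through the two reserved blocks and back. Every transfer carries a minus sign, and we show that the three transfers together act nearly as a negative multiple of the identity.

**Step 1. Rescaling one block.** By Proposition 3.2, $r=Q\mathbf 1$ is free. Conditionally on $A\mathbf 1$, the vector $r$ is distributed as
$$\frac{\|A\mathbf 1\|_2^2}{n}\,\mathbf 1+\frac{\|A\mathbf 1\|_2}{\sqrt m}\,\big(\xi-\langle\xi\rangle\mathbf 1\big),$$
with $\xi$ standard Gaussian. Since $\|A\mathbf 1\|_2^2/n\to1$, the limit law of $r$ is $\nu=N(1,1/\delta)$. For an interval $I$, the *block* $\{j:r_j\in I\}$ therefore has size $(\nu(I)+o(1))n$, and its indicator $1_I(r)$ is free. Let $P_I$ be the projection onto this block.

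Let $u$ be the time-one flow of $\dot s=-\tanh s$, so that $\sinh u(s)=e^{-1}\sinh s$. Then $q=u'(0)/u'(1)$ lies in $(0,1)$. Take $f=1_I(r)$ or $f=\mathbf 1-1_I(r)$. Both $f$ and $u(f)$ are free, so
$$x\leadsto f+\varepsilon x\leadsto u(f+\varepsilon x)\leadsto\frac{u(f+\varepsilon x)-u(f)}{\varepsilon}.$$
By (2.4) and dominated convergence, the last state tends to $u'(f)x$ as $\varepsilon\to0$.

After a global rescaling, this multiplies the block by $q^{-1}$ or by $q$ and fixes all other coordinates. We can thus multiply a block by any integer power of $q$. By closedness, we can also erase it.

**Step 2. Transferring one block to another.** For disjoint intervals $I,I'$ and $c\ge0$, we claim that
$$x\leadsto x-cP_IQP_{I'}x .\tag{3.1}$$
Let $\varepsilon=q^k$ and
$$D=\varepsilon P_I+\varepsilon^{-1}P_{I'}+(\mathrm{Id}-P_I-P_{I'}).$$
By Step 1, $x\leadsto z(c)$, where $z(t)=D^{-1}e^{\varepsilon^2tV_0}(Dx)$. We have $\varepsilon D^{-1}=P_I+O(\varepsilon)$ and $\varepsilon D=P_{I'}+O(\varepsilon)$ in operator norm. Hence
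$$\dot z=\varepsilon^2D^{-1}b-(\varepsilon D^{-1})Q(\varepsilon D)z=-P_IQP_{I'}z+O(\varepsilon)(1+\|z\|).$$
As $(P_IQP_{I'})^2=0$, letting $k\to\infty$ proves (3.1).

**Step 3. A matrix estimate.** The blocks depend on $A$, so we need an estimate that holds for all choices of blocks at once. Write $A_S$ for the submatrix of columns indexed by $S$.

**Lemma 3.2.** *For every $\tau>0$ there are $N\in\mathbb N$ and $\beta_0>0$ such that the following holds w.h.p. For all disjoint $S_1,S_2\subseteq\{1,\dots,n\}$, with $B=A_{S_2}A_{S_2}^\top A_{S_1}A_{S_1}^\top$:*

*(a) $\big|m^{-1}\operatorname{tr}B-|S_1||S_2|/m^2\big|\le\tau$.*

*(b) Call a set $J$ bad if it is disjoint from $S_1\cup S_2$, has $|J|\le\beta_0n$, and satisfies*
$$\big\|A_J^\top BA_J-m^{-1}(\operatorname{tr}B)\,\mathrm{Id}\big\|_{\rm op}>\tau .$$
*There are no $N$ pairwise disjoint bad sets.*

*Proof.* We use the Hanson–Wright inequality [22]. For a standard Gaussian vector $g$ and a square matrix $C$,
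$$\mathbb P\big(|g^\top Cg-\operatorname{tr}C|>t\big)\le2\exp\big(-c\min\{t^2/\|C\|_F^2,\ t/\|C\|_{\rm op}\}\big).$$
There are $3^n$ pairs $(S_1,S_2)$. Fix one. Columns on which we condition may be assumed to satisfy $\|A_{S_i}\|_{\rm op}^2\le\Lambda$, since this holds for all sets when $\|Q\|_{\rm op}\le\Lambda$.

(a) Condition on $A_{S_1}$. Then $m^{-1}\operatorname{tr}B$ is a quadratic form in the entries of $\sqrt mA_{S_2}$, with matrix $C=m^{-2}\,\mathrm{Id}\otimes A_{S_1}A_{S_1}^\top$. Here $\|C\|_{\rm op}\le\Lambda/m^2$ and $\|C\|_F^2\le n\Lambda^2/m^3$. A deviation of $\tau/2$ from the mean $|S_2|\,\|A_{S_1}\|_F^2/m^2$ has probability at most $2e^{-c'n^2}$, which survives the union bound. W.h.p. all columns of $A$ have Euclidean norm $1+o(1)$. The mean is then $|S_1||S_2|/m^2+o(1)$, uniformly in the sets.

(b) Condition on $A_{S_1}$ and $A_{S_2}$, so that $\|B\|_{\rm op}\le\Lambda^2$. Fix $J$ and Euclidean unit vectors $v,v'\in\mathbb R^J$. The quantity $v^\top A_J^\top BA_Jv'$ is a quadratic form with matrix $C=m^{-1}(vv'^\top)\otimes B$, and
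$$\operatorname{tr}C=(v^\top v')\,m^{-1}\operatorname{tr}B,\qquad\|C\|_{\rm op}\le\Lambda^2/m,\qquad\|C\|_F^2\le\Lambda^4/m .$$
A deviation of $\tau/2$ has probability at most $2e^{-c_1n}$, with $c_1=c_1(\tau,\delta,\Lambda)>0$.

The unit sphere of $\mathbb R^J$ has a $1/4$-net of size at most $9^{|J|}$. The operator norm is at most twice the maximum of the bilinear form over pairs of net points. Therefore
$$\sum_J\mathbb P(J\text{ is bad})\le(e/\beta_0)^{\beta_0n}\cdot81^{\beta_0n}\cdot2e^{-c_1n}\le e^{-c_1n/2}$$
for small $\beta_0$ and large $n$.

Disjoint sets are bad independently under the conditioning. The probability that $N$ disjoint bad sets exist is thus at most $e^{-Nc_1n/2}$. Choose $N$ with $Nc_1/2>\log3$ and sum over $(S_1,S_2)$. ∎

**Step 4. The reversal.** Fix $x\in\mathbb S$ and put
$$\omega(s)=\inf_{R>0}\big\{R\sqrt s+\|(|x|-R)_+\|_*\big\}.$$
By (2.4), $\omega(s)\to0$ as $s\to0$. If a random set $S$ has at most $sn$ elements w.h.p., then $\|1_Sx\|_*\le\omega(s)$.

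Let $\alpha\in(0,1/3)$, $\tau>0$ and $0<\beta\le\beta_0(\tau)$. Partition $\mathbb R$ into two intervals of $\nu$-measure $\alpha$ and finitely many intervals of $\nu$-measure less than $\beta$. Let $S_1,S_2$ be the blocks of the first two, and set $h=\alpha^2/\delta^2$.

Erase $S_1$ and $S_2$. Then, for each remaining block $J$ in turn, do the following.

1. Transfer $J$ to $S_1$ with $c=1$, and erase $J$.
2. Transfer $S_1$ to $S_2$ with $c=1$.
3. Transfer $S_2$ to $J$ with $c=1/h$, and erase $S_1$ and $S_2$.

This uses finitely many moves from Steps 1 and 2. So $x\leadsto x'$, where $x'$ vanishes on $S_1\cup S_2$ and
$$x'_J=-h^{-1}Q_{JS_2}Q_{S_2S_1}Q_{S_1J}\,x_J=-h^{-1}A_J^\top BA_J\,x_J .$$

We have $|S_1||S_2|/m^2\to h$. By Lemma 3.2, w.h.p. $\|A_J^\top BA_J-h\,\mathrm{Id}\|_{\rm op}\le3\tau$ for all but fewer than $N$ blocks. On the exceptional blocks, $\|A_J^\top BA_J\|_{\rm op}\le\Lambda^3$. It follows that
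$$\|x'+x\|_*\le\omega(3\alpha)+\frac{3\tau}{h}\|x\|_*+\Big(1+\frac{\Lambda^3}{h}\Big)\omega(N\beta).$$
Choose $\alpha$, then $\tau$, then $\beta$. Since $N$ does not depend on $\beta$, the right side can be made arbitrarily small. This proves Proposition 3.3. ∎

### 3.3. Removing the schedule

We now prove the second part of Theorem 2.3. The point $M(x)\in\mathbb R^3$ will serve as a clock. Once its path has no self-intersections, any choice of coefficients along the path can be realized as the gradient of a single function.

**Step 1. The limiting path.** Let $x^0$ be the Gaussian initial vector. Since $x^0\leadsto0\leadsto f$, some schedule takes $x^0$ close to $f$. Interpolating linearly near its switching times, we obtain a Lipschitz $p:[0,T]\to\mathbb R^3$ whose trajectory satisfies $\|x(T)-f\|_*\le\varepsilon/2$. Each $x(t)$ is a limit of Euler iterates, so it lies in $\mathbb S^+$.

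For $z\in\mathbb R^n$, define $G(z)\in\mathbb R^{3\times3}$ and $d(z)\in\mathbb R^3$ by
$$G_{jk}(z)=\langle\phi_j'(z)\phi_k'(z)\rangle,\qquad d_j(z)=\langle\phi_j'(z)(b-Qz)\rangle .$$
Both are Lipschitz on bounded sets. Along any solution of $\dot z=V_p(z)$,
$$\tfrac{d}{dt}M(z)=d(z)-G(z)p .\tag{3.2}$$
By Lemma 2.1, $M,G,d$ evaluated at $x(t)$ converge in probability to deterministic limits $\bar M(t),\bar G(t),\bar d(t)$. They are Lipschitz in $t$, so the convergence is uniform. Thus $\bar M$ is $C^1$ and $\bar M'=\bar d-\bar Gp$.

**Step 2. The matrix $\bar G(t)$ is invertible.** Otherwise the limit law of $x(t)$ is supported on the zero set $Z$ of a nonzero combination of $1$, $s$ and $\tanh s$. By Rolle's theorem, $|Z|\le3$. For every $\eta>0$, the vector $x(t)$ is then within $\eta$ of $Z^n$ w.h.p.

Given $Q$ and $b$, the map $x^0\mapsto x(t)$ is a bijection whose inverse is $C$-Lipschitz. So w.h.p. $x^0$ lies in a union of $3^n$ balls of radius $C\eta$ in $\|\cdot\|$, whose centers are independent of $x^0$. Bounding the Gaussian density by $(2\pi)^{-n/2}$ shows that this union has measure at most $(3\sqrt e\,C\eta)^n$. For small $\eta$ this is a contradiction.

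By compactness there are $g_0,r_0>0$ such that, w.h.p., $G(z)\succeq g_0\mathrm{Id}$ throughout the tube $\{(t,z):\|z-x(t)\|\le r_0\}$.

**Step 3. Removing self-intersections.** Smooth embeddings of an interval into $\mathbb R^3$ are dense in the $C^1$ topology [14, Chapter 2]. Choose such an embedding $\Gamma$ with $\Gamma(0)=\bar M(0)$ and $\sup_t|\Gamma'-\bar M'|\le\eta\le1$. In the tube, define the feedback
$$\Pi(t,z)=G(z)^{-1}\big(d(z)-\Gamma'(t)\big).$$
It is bounded and Lipschitz in $z$, with constants independent of $n$ and $\eta$. Also $\sup_t|\Pi(t,x(t))-p(t)|\le C\eta$ w.h.p.

Let $\dot z=V_{\Pi(t,z)}(z)$ with $z(0)=x^0$. Gronwall's inequality gives $\sup_t\|z(t)-x(t)\|\le C'\eta$ w.h.p. For small $\eta$, the solution stays well inside the tube and $\|z(T)-f\|_*\le\varepsilon$. By (3.2),
$$M(z(t))=\Gamma(t)+M(x^0)-\bar M(0),$$
which tends to $\Gamma(t)$ uniformly in probability.

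Consider the Euler scheme for $z$. By Lemma 2.1 and induction, the feedback at each step converges in probability to a constant, and each iterate lies in $\mathbb S^+$. Hence $z(t)\in\mathbb S^+$. As in Step 1, $\Pi(t,z(t))$ converges uniformly in probability to a deterministic Lipschitz function $\tilde p(t)$.

**Step 4. Constructing the penalty.** On the image of $\Gamma$, set
$$F(\Gamma(t))=\int_0^t\tilde p(s)\cdot\Gamma'(s)\,ds .$$
Since $\Gamma$ is an embedding, $|t-s|\le C|\Gamma(t)-\Gamma(s)|$. With a larger constant, this gives
$$|\tilde p(t)-\tilde p(s)|\le C|\Gamma(t)-\Gamma(s)|,$$
$$\big|F(\Gamma(t))-F(\Gamma(s))-\tilde p(s)\cdot(\Gamma(t)-\Gamma(s))\big|\le C|\Gamma(t)-\Gamma(s)|^2 .$$
By Whitney's extension theorem [25, Chapter VI], these two inequalities imply that $F$ extends to $\mathbb R^3$ with a Lipschitz gradient and $\nabla F(\Gamma(t))=\tilde p(t)$. Multiplying by a cutoff makes its support compact.

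Now $\nabla F(M(z(t)))-\Pi(t,z(t))\to0$ uniformly in probability. So $z$ satisfies the gradient flow equation of $L+nF(M)$ up to an error that tends to zero. That equation has a Lipschitz field, and by Gronwall's inequality its solution at time $T$ is at $\|\cdot\|_*$-distance zero from $z(T)$. This completes the proof of Theorem 2.3. ∎

### 3.4. Proof of Lemma 2.1

We use Gaussian conditioning [4, 7] and the perturbation device of [6].

The conclusion passes to limits in $\|\cdot\|_*$, because $W_2$ is complete. It is therefore enough to consider a finite computation made of Lipschitz maps and products with $A$ or $A^\top$. Regard $A\theta$ as its first product. Before each later product, add to the vector being multiplied a fresh standard Gaussian vector times $\eta>0$. This changes all results by $O(\eta)$, so it is enough to treat the perturbed computation.

We show by induction that the joint empirical laws of the vectors produced so far, in $\mathbb R^n$ and in $\mathbb R^m$, converge. For $(\theta,x^0)$ and $(A\theta,w,y)$ this follows from the law of large numbers. Convergence is preserved by Lipschitz maps and by adjoining an independent Gaussian vector.

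Suppose the next product is $Av$. Let $P$ and $P'$ project onto the spans of the vectors already multiplied by $A$ and by $A^\top$, respectively. Because of the added noise, the normalized Gram matrices of both families have invertible limits. Conditionally on the past,
$$Av\overset{d}{=}APv+P'A(\mathrm{Id}-P)v+(\mathrm{Id}-P')\tilde A(\mathrm{Id}-P)v,$$
where $\tilde A$ is an independent copy of $A$.

The first two terms are linear combinations of earlier vectors. Their coefficients are continuous functions of normalized inner products of earlier vectors, and so converge. The last term is a convergent scalar times a fresh standard Gaussian vector $\xi$, up to a multiple of $P'\xi$, whose norm tends to zero. This closes the induction. Products with $A^\top$ are treated in the same way.

For the Wigner model, use the same decomposition for $W$, with $P'=P$. For an independent copy $\tilde W$, the vector $\tilde Wv$ has covariance $\|v\|^2\mathrm{Id}+vv^\top/n$, and the rank-one part is negligible. The spike contributes the term $\chi\langle\theta v\rangle\theta$, whose coefficient converges. ∎

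## 4. Sharpness Results

We prove the last two parts of Theorem 2.1.

### 4.1. Sharpness of the nonconvexity requirement

The barrier of [10] concerns minimizers of one convex objective, so it does not apply to schedules. Our argument is that convex schedules produce estimators with a small Lipschitz constant, whereas the posterior mean is steep.

*Proof of Theorem 2.1(3).* Let $\zeta=3/\sqrt\delta\le1/2$. W.h.p. $\|Q-\mathrm{Id}\|_{\rm op}\le\zeta$. Condition on such a design and fix a schedule with $a\ge0$.

Each $\rho_{p(t)}'$ is nondecreasing. The difference $\Delta$ of two trajectories with inputs $b$ and $b'$ therefore satisfies
$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le\|b-b'\|\,\|\Delta\|-\tfrac12\|\Delta\|^2 .$$
Let $X(b)$ be the endpoint of the flow, clipped to $[-1,1]^n$. It follows that $X$ is $2$-Lipschitz.

Write $b=Q\theta+\frac12Q^{1/2}g$, with $g$ standard Gaussian and independent of $\theta$, and put $s=\theta+g/2$. Let $\|\cdot\|_E=(\mathbb E\|\cdot\|^2)^{1/2}$, with expectation over $\theta$ and $g$. Then $\|b-s\|_E\le2\zeta$. Since $\mathbb E[\theta\mid s]=\tanh(4s)$,
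$$\|X(s)-\theta\|_E^2=\operatorname{mmse}(1/2)+D^2,\qquad D=\|X(s)-\tanh(4s)\|_E .$$

Obtain $s'$ from $s$ by negating the coordinates with $|s_j|\le1/4$. The two vectors have the same law. Since $\tanh(4t)\ge3t$ on $[0,1/4]$,
$$3\|s-s'\|_E\le\|\tanh(4s)-\tanh(4s')\|_E\le2D+2\|s-s'\|_E .$$
Thus $D\ge d_0$, where $d_0^2=\mathbb E[s_1^2;\,|s_1|\le1/4]$ is a positive absolute constant. We conclude that
$$\|X(b)-\theta\|_E\ge\big(\operatorname{mmse}(1/2)+d_0^2\big)^{1/2}-4\zeta .$$

The clipped error is at most $2$, and clipping does not increase the error. So the same lower bound holds for $\|x(T)-\theta\|_*$. On the other hand, $E_{\rm AMP}\le\operatorname{mmse}(\tau_0)$, which tends to $\operatorname{mmse}(1/2)$ as $\delta\to\infty$. For large $\delta$, Proposition 2.1 now gives the claim with $c_0=d_0^2/2$. ∎

### 4.2. Sharpness of the design requirement

The obstruction here is the order preservation familiar from monotone dynamical systems [24].

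*Proof of Theorem 2.1(4).* If $A=\mathrm{Id}$, the coordinates evolve separately. For small $\gamma$, each step of (2.1) or (2.2) is a nondecreasing function of $x_j$ and of $b_j$. The output is therefore $u(b)$ for some nondecreasing Lipschitz $u$. The coordinates of $b=y$ are i.i.d., and $\operatorname{Cov}(u(b_1),b_1)\ge0$. Hence
$$\|\hat x+b\|_*^2=\mathbb E\big(u(b_1)+b_1\big)^2\ge\operatorname{Var}(b_1)>0 .$$
The first-order state $-b$ cannot be approximated. ∎

## 5. Conclusion

For least squares with a Gaussian design, memory does not enlarge the set of estimators that first-order methods can approximate in a dimension-independent number of steps. Gradient descent reaches all of them, either with three scheduled coefficients or with one fixed penalty. In particular it attains the Bayes-AMP error, which convex penalties in general cannot do even when scheduled. A lower bound that separates gradient descent from AMP in this regime must therefore restrict the penalty or count iterations.

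The results concern expressive power, and three limits should be stated. Our construction nests many approximations, and we give no useful bound on the number of steps in terms of $\varepsilon$. It would be of interest to know how much speed memory really buys. The guarantee holds at a prescribed stopping time, and says nothing about minimizers of the objective or about the limit of infinite time. Finally, our fixed penalty is permutation invariant but not separable. We do not know whether a fixed separable penalty is first-order universal.
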